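# Multi-Level Cache Schedules for Federated Learning and Their Limits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In cache-enabled federated learning (FL), some clients start their local update from an old global model, and the server averages the results as usual. The analysis of Liu et al. treats this staleness as a cost and guarantees at most a factor of two in wall-clock time. We ask how much a good choice of cached models can *reduce* the number of iterations. We consider $K$ equally weighted clients with arbitrarily heterogeneous, smooth, strongly convex losses of condition number $\kappa$. Each client takes one exact gradient step per iteration, the learning rate is constant, and cached models may have any age.

We prove that no cache schedule speeds up FedAvg by more than $O(\sqrt{\min\{K,\kappa\}})$. We construct a randomized, data-independent schedule that attains this bound, up to a subpolynomial factor and a factor $\log\kappa$, for quadratic losses in every dimension and for general losses in dimension $K^{o(1)}$. For general losses in arbitrary dimension, it attains $\min\{K^{1/3},\sqrt\kappa\}$ up to the same factors. In contrast, ages drawn independently from a fixed distribution give a speed-up of at most $O(K^{1/4})$.

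## KEYWORDS

Federated learning, caching, staleness, acceleration, lower bounds

## 1 INTRODUCTION

Federated learning trains one model on data held by many clients. In each iteration of Federated Averaging (FedAvg) [14], the clients download the global model, update it locally, and upload their results for averaging. The training time is the number of iterations multiplied by the duration of an iteration.

Liu et al. [12] use caches to reduce the second factor. In their algorithm, CacheFL, slow clients start from the previous global model, so that communication overlaps with computation. This can halve the duration of an iteration. In exchange, their bound on the number of iterations grows by a factor $1+d_{\rm cache}$, where $d_{\rm cache}$ is the fraction of data held by those clients.

In this work, we use caches to reduce the first factor. We keep the local gradient step, the constant learning rate, and the plain average. Besides the value of the learning rate, the only decision is which past global model each client starts from. Averaging models of different ages can stabilize a learning rate far above the usual limit. With finitely many clients, however, only some mixtures of ages are available. Moreover, clients of different ages hold different losses, and a large learning rate amplifies the differences. The number of clients therefore limits the gain, and we quantify this limit.

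**Contributions.** We assume equal client weights, smooth strongly convex losses, and one exact local gradient step. We assume no similarity between clients and place no bound on the ages.

- We design a *multi-level cache schedule* that needs $\kappa N^{-1/2+o(1)}\log\kappa\,\log(1/\epsilon)$ iterations, against $\Theta(\kappa\log(1/\epsilon))$ for FedAvg. Here $N=\min\{\kappa,K\}$ for quadratic losses, and $N=\min\{\kappa,K/\min\{n,\sqrt K\}^{2/3}\}$ for general losses in dimension $n$ (Theorem 1).
- We prove that *every* schedule has speed-up $O(\sqrt{\min\{K,\kappa\}})$ (Theorem 2). Hence, for quadratic losses or $n=K^{o(1)}$, about $\kappa$ clients are necessary and sufficient to approach Nesterov's rate by caching alone (Corollary 1).
- We show that *independent, identically distributed ages* have speed-up $O(K^{1/4})$ (Theorem 3). For $K\le\kappa\le K^{O(1)}$, the multi-level schedule beats all such schedules by a polynomial factor in every dimension.

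For non-quadratic losses in unbounded dimension, our bounds do not match. The optimal exponent of $K$ lies between $1/3$ and $1/2$.

The main technical step is a recursion on the set of clients. When most clients keep their starting models fixed, the remaining ones solve a proximal problem. After a change of variables, random cache assignments then perform Nesterov's method on top of these proximal steps.

**Organization.** Section 2 reviews related work, and Section 3 describes the schedule. Section 4 analyzes its convergence, Section 5 gives the lower bounds, and Section 6 concludes.

## 2 RELATED WORK

**Staleness in distributed learning.** The guarantee of [12] covers convex losses, stochastic gradients and several local steps, with ages at most one and $\eta\le1/(4L)$. Arjevani et al. [3] determine the slowdown caused by a fixed gradient delay on quadratics, and Gürbüzbalaban et al. [10] study momentum methods under delay. Two earlier works show that staleness can help, and are the closest in spirit to ours. Mitliagkas et al. [15] observe that geometric gradient delays act like momentum in expectation. Dmitrishin et al. [7] show that averaging $j$ past images of a single scalar map can stabilize negative multipliers of order $j^2$. Neither determines what $K$ clients with different losses can achieve.

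**Incremental methods and acceleration.** With one local step, CacheFL has the same form as Finito [6] and MISO [13]. These methods permit large learning rates, but their bounds, including the minibatch ones [18], require at least order $\kappa\log(1/\epsilon)$ iterations. Acceleration is available if one changes the aggregation by adding momentum [17]. Partial acceleration is available if one varies the learning rate [1]. We do neither.

**Techniques.** We use the view of acceleration as an averaging of long gradient steps [8], accelerated proximal methods [9, 11], and preconditioning by a sample of the data [20]. Nesting such preconditioners follows recursive linear solvers [21]. Our sampling estimates use leave-one-out stability [4], and our outer loop resembles Point-SAGA [5]. Lower bounds through polynomials are classical [16], and order $\sqrt\kappa$ communication rounds are known to be necessary for broad classes of distributed methods [2]. To our knowledge, the dependence on $K$ established here is new.

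## 3 MULTI-LEVEL CACHE-ENABLED SYSTEMS

### 3.1 Federated Learning Problem

We minimize $F=\frac1K\sum_{k=1}^K F_k$ over $\mathbb R^n$. Each $F_k$ is $L$-smooth and $\mu$-strongly convex. Let $\kappa=L/\mu$, and let $w^*$ be the minimizer of $F$. A *cache schedule* assigns an integer age $a_k^t\ge0$ to each client in each iteration. The global model evolves as

$$
w^{t+1}=\frac1K\sum_{k=1}^K U_k\big(w^{t-a_k^t}\big),\qquad U_k(w)=w-\eta\nabla F_k(w), \tag{1}
$$

where $w^t=w^0$ for $t<0$. FedAvg has all ages zero, and the algorithm of [12] has fixed ages in $\{0,1\}$. A possibly random schedule is *oblivious* if it does not depend on the losses or the iterates.

A learning rate and a schedule have *rate* $\rho$ on a class of losses if, for some finite $A$,

$$
\mathbb E\|w^T-w^*\|^2\le Ae^{-\rho T}\|w^0-w^*\|^2
$$

for all $T$ and all instances in the class. The best rate of FedAvg is $\Theta(1/\kappa)$, so we call $\kappa\rho$ the *speed-up*.

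### 3.2 Multi-level system design

A client is *pinned* to a past global model $\phi_k$ if it starts from $\phi_k$ in every iteration. Suppose that all clients outside a set $S$ are pinned, with $|S|\le K/4$. The *target* $x_S$ is the solution of

$$
x=\frac1K\sum_{k\notin S}U_k(\phi_k)+\frac1K\sum_{k\in S}U_k(x). \tag{2}
$$

The left side minus the right side, which we call the residual, is the gradient of a $\frac34$-strongly convex function. Thus $x_S$ exists and is unique, and $\|x-x_S\|$ is at most $\frac43$ times the norm of the residual at $x$.

If $S$ is small, its clients reach $x_S$ by always starting from the latest model. Otherwise, we pin most of $S$ to recent models and let a random subset of $S$ reach its own target recursively.

**Parameters.** Set

$$
K_*=\begin{cases}K&\text{for quadratic losses},\\ K/\min\{n,\sqrt K\}^{2/3}&\text{for general losses},\end{cases}\qquad N=\min\{\kappa,K_*\}. \tag{3}
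$$

If $N$ is below a sufficiently large absolute constant, we run FedAvg with $\eta=1/L$. Otherwise, let

$$
s=\big\lceil e^{\sqrt{\log N\log\log N}}\big\rceil,\quad R=s^2,\quad M=N/R^{12},\quad \eta=M/L,
$$

$$
H=\lceil15s\log s\rceil,\quad J=\lceil7\log_2M\rceil,\quad \sigma_\ell=\tfrac14(2/R)^{\ell-1}.
$$

Let $m$ be the first level with $\sigma_mM\le\frac12$, and let $Q_\ell=J(JH)^{m-\ell}$.

Let $\theta=1/s$, and let $\delta_t$ be the point mass at $t$. Starting from $\beta_1=\gamma_1=\delta_0$, define distributions $p_t$ on $\{0,\dots,t-1\}$ by

$$
p_t=\frac{\beta_t+\theta\gamma_t}{1+\theta},\quad \beta_{t+1}=(1-\theta^2)p_t+\theta^2\delta_t,\quad \gamma_{t+1}=(1-\theta)\gamma_t+\theta\delta_t. \tag{4}
$$

### 3.3 Multi-level CacheFL algorithm

**Algorithm 1:** $\mathrm{Solve}_\ell(S,x)$. The input $x$ is a past global model, and all clients outside $S$ are pinned.

1. If $|S|>\sigma_\ell K$, pin $S$ to $x$ for $Q_\ell$ iterations and return $x$.
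2. If $\ell=m$, repeat $J$ times: run one iteration with $S$ starting from $x$, and let $x$ be the new global model.
3. If $\ell<m$, repeat the following *stage* $J$ times.
   - Set $x_0=x$.
   - For $t=1,\dots,H$: each $k\in S$ independently joins a new set $S'$ with probability $1/R$, and otherwise draws $i\sim p_t$ and is pinned to $x_i$. Then set $x_t=\mathrm{Solve}_{\ell+1}(S',x_0)$.
   - Set $x=x_H$.
4. Return $x$.

**Algorithm 2:** Multi-level CacheFL. Each client stores a *resting model* $\phi_k$, initially $w^0$. Repeat the following *epoch*.

1. Run one iteration with every client starting from $\phi_k$. Call the result $w$.
2. Draw a uniform set $S$ of $\lfloor K/4\rfloor$ clients. Pin the others to their resting models.
3. Starting from $x=w$, apply $x\leftarrow\mathrm{Solve}_1(S,x)$ a total of $\lceil\log\kappa\rceil$ times.
4. Set $\phi_k=x$ for all $k\in S$.

**Discussion.** Every iteration has the form (1), and the schedule is oblivious. A call at level $\ell$ takes exactly $Q_\ell$ iterations. Each client stores one resting model, and the server caches at most $m(H+1)=N^{o(1)}$ models. An iteration needs at most one download, one gradient and one upload per client. It therefore lasts no longer than an iteration of FedAvg, so savings in iterations carry over to wall-clock time.

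## 4 CONVERGENCE ANALYSIS OF MULTI-LEVEL CACHEFL

### 4.1 Assumptions

All our theorems use the following assumptions.

(i) All $K$ clients participate in every iteration and have weight $1/K$.

(ii) Each $F_k$ is $L$-smooth and $\mu$-strongly convex, with $\kappa\ge4$.

(iii) Each local update is one exact gradient step with a constant learning rate $\eta>0$.

Under (i) and (ii) with $K\ge2$, exact convergence at a constant learning rate requires a single local step. To see this, take $F_k(w)=\lambda_kw^2/2+b_kw$. Then $\tau\ge2$ steps from $0$ give $-\eta b_kG(\lambda_k)$, where $G(\lambda)=\sum_{i<\tau}(1-\eta\lambda)^i$ is nonconstant. Choose $G(\lambda_1)\ne G(\lambda_2)$, $b_1=G(\lambda_2)$, $b_2=-G(\lambda_1)$, and all other $b_k=0$. Every schedule started at $0$ stays there, although $F'(0)\ne0$.

### 4.2 Theoretical Results

We write $\lesssim$ for inequalities up to an absolute constant, and take $N$ large. The functions $\Phi_k=\eta F_k$ are $M$-smooth and $\nu$-strongly convex, where $\nu=M/\kappa\le1$. Each $U_k$ is $M$-Lipschitz. For $u=x-x'$ and $h=\nabla\Phi_k(x)-\nabla\Phi_k(x')$, co-coercivity gives

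$$
\|h\|^2\le M\langle h,u\rangle,\qquad \|U_k(x)-U_k(x')\|^2\le\|u\|^2+M\langle h,u\rangle. \tag{5}
$$

We analyze a stage in transformed coordinates. Fix $S$ and the pinned clients outside it, and let $\sigma=|S|/K\le\frac14$. For an error $e=x-x_S$, define

$$
\tilde U_k(e)=U_k(x_S+e)-U_k(x_S),\qquad y(e)=e-\frac1{RK}\sum_{k\in S}\tilde U_k(e).
$$

Then $y=\nabla\varphi$ for a $(1-\sigma/R)$-strongly convex function $\varphi$ with minimum $\varphi(0)=0$. In particular, $y$ is a bijection whose inverse is the gradient of the conjugate $\varphi^*$. Let

$$
\Theta(y)=\tfrac R2\|y\|^2-(R-1)\varphi^*(y),\qquad v(y)=y-\nabla\Theta(y).
$$

The function $\Theta$ is $R$-smooth and has minimum $\Theta(0)=0$. It is strongly convex with modulus $R-\frac{R-1}{1-\sigma/R}=\frac{1-\sigma}{1-\sigma/R}\ge\frac34$. Moreover,

$$
v(y(e))=(R-1)(e-y(e))=\frac{1-1/R}{K}\sum_{k\in S}\tilde U_k(e). \tag{6}
$$

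So the pinned part of $S$ contributes, in expectation, unit gradient steps on $\Theta$.

For general losses, let $\|\cdot\|_*=\|\cdot\|$. For quadratic losses, $y(e)=Be$ with $B\succeq\frac34I$, and we let $\|y\|_*^2=\langle y,B^{-1}y\rangle$. The map $y-v(y)=Ry-(R-1)B^{-1}y$ is self-adjoint in this inner product, with spectrum in $[\frac34,R]$. It is therefore again the gradient of a function with the properties of $\Theta$. In both cases, $v$ is $R$-Lipschitz in $\|\cdot\|_*$, and

$$
\|e\|\le\tfrac43\|y(e)\|_*,\quad \langle y(e),e\rangle\le\tfrac43\|y(e)\|_*^2,\quad \|y(e)-y(e')\|_*\le2M\|e-e'\|. \tag{7}
$$

We first show that the weights (4) make progress despite small errors.

**Lemma 1.** *On any Euclidean space, let $\Theta$ be $R$-smooth and $\frac34$-strongly convex with minimum $\Theta(0)=0$, and let $v(y)=y-\nabla\Theta(y)$. Fix $y_0$. Suppose that random vectors $y_1,\dots,y_H$ satisfy*

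$$
\mathbb E\|y_t-\hat y_t\|^2\le R^{-7}\,\mathbb E\max_{i<t}\|y_i\|^2,\qquad \hat y_t=\sum_{i<t}p_t(i)\,v(y_i).
$$

*Then $\mathbb E\|y_H\|^2\le\frac14\|y_0\|^2$.*

*Proof Sketch.* Without errors, the recursion is Nesterov's method. The square root of its usual potential is Lipschitz, which controls the errors. See Appendix A.1. □

Next, we show that the random assignment produces only a small error.

**Lemma 2.** *Condition on the history before step $t$ of a stage. Let $e_i=x_i-x_S$, $Y=\max_{i<t}\|y(e_i)\|_*$, and $\hat y=\sum_{i<t}p_t(i)v(y(e_i))$. The exact target of the inner call, written as $e=x_{S'}-x_S$, satisfies $\|e\|\lesssim MRY$ always, and*

$$
\mathbb E\|y(e)-\hat y\|_*^2\lesssim R^{-9}Y^2.
$$

*Proof Sketch.* The point $e$ is fitted to $S'$, whereas $y(e)$ involves the gradients of all of $S$. We bound the difference by leave-one-out stability or, in low dimension, by a covering argument. See Appendix A.2. □

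These two lemmas give the guarantee for the recursion.

**Lemma 3.** *If $|S|\le\sigma_\ell K$, the output $x'$ of $\mathrm{Solve}_\ell(S,x)$ satisfies $\mathbb E\|x'-x_S\|^2\le M^{-8}\|x-x_S\|^2$.*

*Proof Sketch.* We use induction from level $m$ to level $1$. See Appendix A.3. □

**Lemma 4.** *The model $w$ computed at the start of epoch $j=0,1,\dots$ satisfies $\mathbb E\|w-w^*\|^2\le2M^2e^{-j\nu/12}\|w^0-w^*\|^2$. All other models of that epoch satisfy the same bound with a larger prefactor that depends only on the parameters.*

*Proof Sketch.* We track the error together with the variance of the clients' uploads. See Appendix A.4. □

**Theorem 1.** *Assume (i)–(iii), and let $N\ge3$ be given by (3). There is an absolute constant $C$ such that the following holds with $\Lambda=Ce^{C\sqrt{\log N\log\log N}}$. For each $\epsilon\in(0,\frac12]$, the schedule of Section 3 achieves $\mathbb E\|w^T-w^*\|^2\le\epsilon\|w^0-w^*\|^2$ at a deterministic iteration*

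$$
T\le\frac{\Lambda\,\kappa\log\kappa}{\sqrt N}\,\log\frac1\epsilon .
$$

*Its speed-up is at least $\sqrt N/(\Lambda\log\kappa)$.*

*Proof.* For bounded $N$, the usual guarantee of gradient descent suffices. Otherwise, minimality of $m$ gives $(R/2)^{m-1}\le MR$. Hence $s^{m-1}\le2^{m/2}s\sqrt M$ and $m\lesssim\log N/\log s$. Since $JH\lesssim s\log^2N$,

$$
Q_1\le s\sqrt M\,\big(O(\log^2N)\big)^m=\sqrt M\,e^{O(\sqrt{\log N\log\log N})}.
$$

An epoch has $1+\lceil\log\kappa\rceil Q_1$ iterations. By Lemma 4, $\lceil(12\kappa/M)\log(2M^2/\epsilon)\rceil$ epochs suffice, and the rate is at least $\nu/12$ divided by the epoch length. Substituting $M=N/s^{24}$ proves both claims. □

**Discussion.** Since $K_*\ge K^{2/3}$, the speed-up is at least $\min\{K^{1/3},\sqrt\kappa\}/(\Lambda\log\kappa)$ in every dimension. There is no conflict with the factor $1+d_{\rm cache}$ of [12], which concerns $\eta\le1/(4L)$. Our gain comes from making $\eta=M/L$ stable.

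## 5 LIMITS ON THE NUMBER OF ITERATIONS

The lower bounds use identical quadratic losses. Fix any realization of the ages. In a direction of curvature $\lambda$, iteration (1) multiplies the initial error by $\pi_t(1-\eta\lambda)$, where $\pi_t=1$ for $t\le0$ and

$$
\pi_{t+1}(z)=\frac zK\sum_{k=1}^K\pi_{t-a_k^t}(z). \tag{8}
$$

**Lemma 5.** *For $T\ge1$, let $E=\max_{\lambda\in[\mu,L]}|\pi_T(1-\eta\lambda)|$. Then:*

*(a) $E\ge e^{-3T/\sqrt\kappa}$;*

*(b) $E\ge\frac23e^{-16T\sqrt{1+\eta L}/\kappa}$;*

*(c) $E\ge1$ if $\eta L\ge6K$.*

*Proof Sketch.* The coefficients of $\pi_T$ form a probability distribution. For large $\eta$, boundedness forces most of its mass onto low degrees, which slows convergence at $\lambda=\mu$. For (c), we use that the leading coefficient cannot be too small. See Appendix B.1. □

**Arbitrary schedules.**

**Theorem 2.** *Assume (i)–(iii). For every $\eta$, oblivious schedule, dimension $n$ and $T\ge1$, there are identical quadratic losses with*

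$$
\mathbb E\|w^T-w^*\|^2\ge\frac1{7T}\exp\Big(-\frac{85\,T\sqrt{\min\{K,\kappa\}}}{\kappa}\Big)\|w^0-w^*\|^2>0.
$$

*In dimension $T+1$, a single instance satisfies this bound for every $\eta$ and every realization of the ages, even if they are chosen with full knowledge of the losses.*

*Proof.* Let $\lambda_0,\dots,\lambda_T$ be the Chebyshev nodes of $[\mu,L]$. Expand $\pi_T(1-\eta\lambda)$ in the Chebyshev basis of that interval, with coefficients $\alpha_j$. Discrete orthogonality and Cauchy–Schwarz give

$$
\frac1{T+1}\sum_{i=0}^T\pi_T(1-\eta\lambda_i)^2=\alpha_0^2+\frac12\sum_{j=1}^T\alpha_j^2\ge\frac{E^2}{2T+1}. \tag{9}
$$

By Lemma 5, $E^2\ge\frac49\exp(-85T\sqrt{\min\{K,\kappa\}}/\kappa)$. The losses $F_k(w)=\frac12\sum_i\lambda_iw_i^2$ with $w^0=(1,\dots,1)$ prove the second claim. For an oblivious schedule, take expectations in (9). Some node $\lambda_i$ then satisfies the bound, and we take $F_k(w)=\lambda_i\|w\|^2/2$ with $w^0\ne0$. □

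**Corollary 1.** *Assume (i)–(iii), $K=\kappa^{\alpha+o(1)}$ for a fixed $\alpha>0$, and $\epsilon\le\kappa^{-2}$. Consider quadratic losses in any dimension, or general losses in dimension $K^{o(1)}$. As $\kappa\to\infty$, the optimal worst-case number of iterations for relative mean-square error $\epsilon$, over learning rates and oblivious schedules, is*

$$
\kappa^{\,1-\min\{\alpha,1\}/2+o(1)}\log(1/\epsilon).
$$

*Proof.* Theorem 1 gives the upper bound. If $7T\le\epsilon^{-3/4}$, Theorem 2 forces $85T\sqrt{\min\{K,\kappa\}}/\kappa\ge\frac14\log(1/\epsilon)$. Otherwise, $T\ge\kappa\epsilon^{-1/4}/7\gtrsim\kappa\log(1/\epsilon)$. □

**Independent ages.** Algorithm 1 keeps its random assignments for many iterations, on several time scales. Redrawing all ages from a fixed distribution in every iteration is weaker.

**Theorem 3.** *Assume (i)–(iii). If the ages $a_k^t$ are i.i.d. over clients and iterations, the speed-up is $O(K^{1/4})$ for every age distribution and learning rate, even on identical scalar quadratics.*

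*Proof.* See Appendix B.2. □

## 6 CONCLUSION

For equally weighted, smooth, strongly convex clients taking one exact gradient step at a constant learning rate, caching alone can accelerate FedAvg polynomially, but by at most $O(\sqrt{\min\{K,\kappa\}})$. Up to subpolynomial and logarithmic factors, this limit is attained for quadratic losses and for low-dimensional general losses.

The construction is asymptotic. Its constants are large, and we make no claim about practical problem sizes. The gap between $K^{1/3}$ and $K^{1/2}$ for general losses in unbounded dimension remains open, as do the cases of stochastic gradients and unequal weights.

## A UPPER BOUND

For large $N$, we have $s\ge50$, $H\le s^2$, $\log M\le R$, $R^5\le M$, and $M\le K_*R^{-12}$.

### A.1 Proof of Lemma 1

Let $b_t=\sum_i\beta_t(i)v(y_i)$ and $z_t=\sum_i\gamma_t(i)v(y_i)$. By (4), $b_1=z_1=v(y_0)$ and

$$
\hat y_t=\frac{b_t+\theta z_t}{1+\theta},\quad b_{t+1}=(1-\theta^2)\hat y_t+\theta^2v(y_t),\quad z_{t+1}=(1-\theta)z_t+\theta v(y_t).
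$$

Let $V_t=\Theta(b_t)+\frac12\|z_t\|^2$. Strong convexity gives $\|\hat y_t\|^2\le\frac83V_t$, and smoothness gives $\sqrt{V_1}\le s^3\|y_0\|$.

First suppose $y_t=\hat y_t$. Drop the index $t$ and write $g=\nabla\Theta(\hat y)$. Then $b^+=\hat y-g/R$, so $\Theta(b^+)\le\Theta(\hat y)-\theta^2\|g\|^2/2$. Also $z^+=c-\theta g$, where $c=(1-\theta)z+\theta\hat y$ satisfies $\theta c=\theta\hat y+(1-\theta)(\hat y-b)$. Therefore

$$
\begin{aligned}
V^+&\le(1-\theta)\big[\Theta(\hat y)+\langle g,b-\hat y\rangle\big]+\theta\big[\Theta(\hat y)-\langle g,\hat y\rangle\big]+\tfrac12\|c\|^2\\
&\le(1-\theta)V+\theta\big(\tfrac12-\tfrac38\big)\|\hat y\|^2\le\big(1-\tfrac23\theta\big)V.
\end{aligned}
$$

In general, $v$ is $R$-Lipschitz and $\sqrt\Theta$ is $\sqrt{R/2}$-Lipschitz. Comparing with the step above gives

$$
\sqrt{V_{t+1}}\le\Big(1-\frac1{3s}\Big)\sqrt{V_t}+s\|y_t-\hat y_t\|.
$$

Let $Z_t=\max_{i\le t}(\mathbb E\|y_i\|^2)^{1/2}$. Since $t\le s^2$, the hypothesis gives $(\mathbb E\|y_t-\hat y_t\|^2)^{1/2}\le s^{-6}Z_{t-1}$. Unroll the last inequality, and use Minkowski's inequality and $\|\hat y_t\|\le2\sqrt{V_t}$. This gives

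$$
(\mathbb E\|y_t\|^2)^{1/2}\le2s^3e^{-(t-1)/(3s)}\|y_0\|+7s^{-4}Z_{t-1}.
$$

By induction, $Z_t\le3s^3\|y_0\|$. At $t=H$, the right side is at most $(3s^{-2}+21s^{-1})\|y_0\|\le\frac12\|y_0\|$. □

### A.2 Proof of Lemma 2

Sums over $k$ run over $S$ unless stated otherwise. Let $\bar e$ solve $y(\bar e)=\hat y$, and note that $\|\hat y\|_*\le RY$. Set $c_k=\bar e$ if $k\in S'$, and $c_k=e_i$ if $k$ is pinned to $x_i$. The $c_k$ are i.i.d. By (6), the vector

$$
\xi=\frac1K\sum_k\tilde U_k(c_k)-\bar e
$$

has mean zero. Put $\Xi=R^3(M/K)Y^2\le R^{-9}Y^2$. By (5) and (7), each $c\in\{\bar e,e_0,\dots,e_{t-1}\}$ satisfies

$$
\frac1{K^2}\sum_k\|\tilde U_k(c)\|^2\le\frac{MR}K\langle y(c),c\rangle\lesssim\Xi. \tag{10}
$$

Thus $\mathbb E\|\xi\|^2\lesssim\Xi$. Also $\|\xi\|\lesssim MRY$ always, since each $\tilde U_k$ is $M$-Lipschitz.

Let $u=e-\bar e$, and define

$$
h_k(u)=\nabla\Phi_k(x_S+\bar e+u)-\nabla\Phi_k(x_S+\bar e),\quad h'=\frac1K\sum_{k\in S'}h_k,\quad \bar h=\frac1{RK}\sum_kh_k.
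$$

Equation (2) for $S'$ reads $(1-|S'|/K)u+h'(u)=\xi$. Since $\langle h'(u),u\rangle\ge0$,

$$
\|u\|\le\tfrac43\|\xi\|,\qquad\|h'(u)\|\le\|\xi\|. \tag{11}
$$

This proves $\|e\|\lesssim MRY$. It remains to bound

$$
y(e)-\hat y=(1-\sigma/R)u+\bar h(u). \tag{12}
$$

**Stability.** Let $I_k$ be the indicator of $k\in S'$. Let $u^k$ be the value of $u$ when the draw of client $k$ is overwritten so that it joins $S'$. Then $u^k$ is independent of that draw and equals $u$ when $I_k=1$. Hence

$$
\mathbb Ef(u^k)=R\,\mathbb E[I_kf(u)]\quad\text{for every function }f. \tag{13}
$$

If $I_k=0$, the residual of $\bar e+u^k$ in the original equation is $\frac1K(\tilde U_k(\bar e+u^k)-\tilde U_k(c_k))$. So in all cases

$$
\|u-u^k\|\le\frac4{3K}\Big(\|u^k-h_k(u^k)\|+\|\tilde U_k(\bar e)\|+\|\tilde U_k(c_k)\|\Big).
$$

By (13), (5) and (11),

$$
\frac1{K^2}\sum_k\mathbb E\|u^k-h_k(u^k)\|^2\le\frac RK\,\mathbb E\big[\|u\|^2+M\langle h'(u),u\rangle\big]\lesssim\frac{RM}K\,\Xi\le\Xi.
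$$

Together with (10), this yields

$$
\sum_k\mathbb E\|u-u^k\|^2\lesssim\Xi. \tag{14}
$$

**Quadratic losses.** Here $\|y(e)-\hat y\|_*^2=\langle Bu,u\rangle\le\|u\|^2+\langle\bar h(u),u\rangle$. Each $h_k$ is a positive semidefinite linear map of norm at most $M$, so

$$
\langle h_k(u),u\rangle\le2\langle h_k(u^k),u^k\rangle+2M\|u-u^k\|^2.
$$

Summing over $k$ and using (13), (11) and (14) gives

$$
\mathbb E\langle\bar h(u),u\rangle\le2\,\mathbb E\langle h'(u),u\rangle+\frac{2M}{RK}\sum_k\mathbb E\|u-u^k\|^2\lesssim\Xi.
$$

This proves the lemma for quadratic losses. For general losses, by (11) and (12), it suffices to show that $\mathbb E\|\bar h(u)\|^2\lesssim R^{-9}Y^2$.

**General losses with $n>\sqrt K$.** Here $M\le K^{2/3}R^{-12}$. Let $f_k=h_k(u^k)$ and $\varepsilon_k=I_k-1/R$. Since $h'(u)=\frac1K\sum_kI_kf_k$,

$$
\bar h(u)=h'(u)+\frac1{RK}\sum_k\big(h_k(u)-f_k\big)-\frac1K\sum_k\varepsilon_kf_k.
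$$

The first term has second moment $\lesssim\Xi$ by (11). The second has second moment $\lesssim(M^2/K)\Xi$ by Cauchy–Schwarz and (14).

Now expand the second moment of the third term. By (13), (5) and (11), its diagonal part is at most

$$
\frac1{RK^2}\sum_k\mathbb E\|f_k\|^2\le\frac MK\,\mathbb E\langle h'(u),u\rangle\lesssim\Xi.
$$

For $j\ne k$, define $u^{jk}$ by overwriting both draws, and let $f_k^j=h_k(u^{jk})$. A product of $\varepsilon_j$ with a variable that does not depend on the draw of $j$ has mean zero, and likewise for $k$. Therefore

$$
\mathbb E\big[\varepsilon_j\varepsilon_k\langle f_k,f_j\rangle\big]=\mathbb E\big[\varepsilon_j\varepsilon_k\langle f_k-f_k^j,\,f_j-f_j^k\rangle\big].
$$

As in (13),

$$
\mathbb E\|f_k-f_k^j\|^2\le M^2R\,\mathbb E\big[I_k\|u-u^j\|^2\big]\le M^2R\,\mathbb E\|u-u^j\|^2.
$$

Using $|\varepsilon_j\varepsilon_k|\le1$ and (14), the off-diagonal part is $\lesssim(RM^2/K)\Xi$. In total,

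$$
\mathbb E\|\bar h(u)\|^2\lesssim\Xi+R^4(M^3/K^2)Y^2\lesssim R^{-9}Y^2.
$$

**General losses with $n\le\sqrt K$.** Here $M\le Kn^{-2/3}R^{-12}$, and we may assume $Y>0$. Fix a deterministic vector $a$ and a unit vector $\omega$, and put $b=M\|a\|/K$. The variable $\langle\omega,\bar h(a)-h'(a)\rangle$ is a sum of independent centered terms bounded by $b$. By (5), its variance is at most $b\|\bar h(a)\|$. By Bernstein's inequality, with probability at least $1-e^{-q}$ it is at most

$$
\sqrt{2qb\|\bar h(a)\|}+qb\le\tfrac14\|\bar h(a)\|+3qb.
$$

If this holds for all $\omega$ in a $\frac12$-net of the sphere, then

$$
\|\bar h(a)\|\le2\|h'(a)\|+12q(M/K)\|a\|. \tag{15}
$$

The vector $u$ always lies in a ball of radius $O(MRY)$. Take a net of this ball with mesh $Y/M^2$. Both nets can be chosen with $M^{O(n)}$ points. So, for some $q\lesssim n\log M$, (15) holds at all net points with probability at least $1-M^{-8}$.

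On that event, apply (15) at the net point nearest to $u$. The maps $\bar h$ and $h'$ are $M$-Lipschitz and $q\lesssim K$, so (11) gives

$$
\|\bar h(u)\|\lesssim(1+qM/K)\|\xi\|+Y/M.
$$

Outside that event, $\|\bar h(u)\|\le M\|u\|\lesssim M^3Y$. Hence

$$
\mathbb E\|\bar h(u)\|^2\lesssim\Xi+R^3(\log M)^2\Big(\frac{Mn^{2/3}}K\Big)^3Y^2+\frac{Y^2}{M^2}\lesssim R^{-9}Y^2.\qquad\square
$$

### A.3 Proof of Lemma 3

At level $m$, the right side of (2) is Lipschitz in $x$ with constant at most $\sigma_mM\le\frac12$. So $J$ iterations suffice.

Let $\ell<m$, and assume the claim at level $\ell+1$. Consider step $t$ of a stage, conditioned on the past, with the notation of Lemma 2. The size $|S'|$ is binomial with mean at most $\sigma_\ell K/R$, and $\sigma_\ell>1/(2M)$. Chernoff's bound gives

$$
\Pr\big(|S'|>\sigma_{\ell+1}K\big)\le e^{-K/(6MR)}\le M^{-8}.
$$

On this event the inner call returns $x_0$. Otherwise the induction hypothesis applies. Since $\|e_0-e\|\lesssim MRY$ always, we get $\mathbb E\|e_t-e\|^2\lesssim M^{-8}(MRY)^2$. By (7) and Lemma 2,

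$$
\mathbb E\|y(e_t)-\hat y\|_*^2\lesssim(R^2M^{-4}+R^{-9})Y^2.
$$

For large $N$, the left side is thus at most $R^{-7}Y^2$. By Lemma 1, applied in the norm $\|\cdot\|_*$, each stage divides $\mathbb E\|y\|_*^2$ by at least four. After $J$ stages, (7) gives

$$
\mathbb E\|x'-x_S\|^2\le(8M/3)^2\,4^{-J}\|x-x_S\|^2\le M^{-8}\|x-x_S\|^2.\qquad\square
$$

### A.4 Proof of Lemma 4

Translate so that $w^*=0$, which gives $\sum_kU_k(0)=0$. Let $r_k=U_k(\phi_k)-U_k(0)$. The first model of the epoch is $w=\frac1K\sum_kr_k$. With $\sigma=\lfloor K/4\rfloor/K\in[\frac15,\frac14]$ and $\lambda=\sigma/(1-\sigma)$, define

$$
D=\frac1K\sum_k\|r_k-w\|^2,\qquad W=(1+\sigma\nu)\|w\|^2+\frac DM.
$$

Then $\sqrt W$ is a Euclidean norm of $(r_k)_k$, and $W\le\frac2K\sum_k\|r_k\|^2$. Initially, $W\le2M^2\|w^0\|^2$.

Condition on the state at the start of an epoch. First suppose that the clients of $S$ move to the exact target $x=x_S$. Let $g_k=\nabla\Phi_k(x)-\nabla\Phi_k(0)$, and let $\bar g$ be its average over $S$. Put $a=\langle x,\bar g\rangle\ge\nu\|x\|^2$. Let $\bar r$ be the average of $r_k$ over $k\notin S$. Equation (2) becomes $x+\lambda\bar g=\bar r$, so

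$$
\|x\|^2=\|\bar r\|^2-2\lambda a-\lambda^2\|\bar g\|^2.
$$

The new mean is $x$, and the new $r_k$ equals $x-g_k$ for $k\in S$. By (5), the new variance satisfies

$$
D^+=\frac1K\sum_{k\in S}\|g_k\|^2+\frac1K\sum_{k\notin S}\|r_k-x\|^2\le\sigma Ma+\frac1K\sum_{k\notin S}\|r_k-w\|^2+\lambda^2\|\bar g\|^2.
$$

Since $\sigma\le\lambda$, these two displays give

$$
W^+\le\|\bar r\|^2+\frac1{KM}\sum_{k\notin S}\|r_k-w\|^2.
$$

For sampling without replacement, $\mathbb E\|\bar r\|^2=\|w\|^2+\lambda D/(K-1)$. As $K-1\ge4M$,

$$
\mathbb EW^+\le\|w\|^2+\big(1-\tfrac23\sigma\big)\frac DM\le\Big(1-\frac\nu8\Big)W.
$$

Now let $x'$ be the actual output. By Lemma 3, applied $\lceil\log\kappa\rceil$ times,

$$
(\mathbb E\|x'-x\|^2)^{1/2}\le\frac{(\mathbb E\|w-x\|^2)^{1/2}}{100\kappa}\le\frac{\sqrt W}{50\kappa}.
$$

Replacing $x$ by $x'$ changes $\sqrt{W^+}$ by at most $M\|x'-x\|$. By Minkowski's inequality, the actual new potential has expectation at most $(1-\frac\nu{16}+\frac\nu{50})^2W\le e^{-\nu/12}W$. Since $\|w\|^2\le W$, the first claim follows.

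After the first iteration of an epoch, clients outside $S$ contribute their fixed $r_k$, and clients in $S$ start from models of the same epoch. Each $U_k$ is $M$-Lipschitz. So every model of the epoch has norm at most $A'\sqrt W$, where $A'$ depends only on $M$ and the epoch length. □

## B LOWER BOUNDS

### B.1 Proof of Lemma 5

Write $\pi_T(z)=\sum_jc_jz^j$. By induction on (8), the degree lies between $1$ and $T$, the $c_j$ are nonnegative and sum to one, and every nonzero $c_j$ is at least $K^{-j}$. We use three classical facts [19].

- A polynomial of degree at most $T$ that equals $1$ at $0$ has maximum modulus at least $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^T$ on $[\mu,L]$.
- A monic polynomial of degree $j\ge1$ has maximum modulus at least $2(l/4)^j$ on an interval of length $l$.
- (V. Markov.) If $f$ has degree at most $T$ and $|f|\le1$ on $[-1,1]$, then $|f^{(j)}(1)|\le T^{2j}/(2j-1)!!$.

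The first fact gives (a), because $\kappa\ge4$. The second gives (c), because $1-\eta\lambda$ then ranges over an interval of length $\eta(L-\mu)\ge4K$.

For (b), we may assume $E<1$. If $\eta\mu\ge\frac12$, then $\kappa\le2\eta L$, and (a) implies (b). So let $\eta\mu<\frac12$, which gives $1-\eta\mu\ge e^{-2\eta\mu}$. If $\eta L\le2$, then $E\ge(1-\eta\mu)^T\ge e^{-4T/\kappa}$.

Otherwise, let $b=\eta L-1\ge\eta L/2$. Then $|\pi_T|\le1$ on $[-b,0]$, and Markov's inequality gives

$$
c_j\le\frac{(4T^2/b)^j}{(2j)!}\le\Big(\frac{eT}{j\sqrt b}\Big)^{2j}.
$$

For $j\ge j_0:=2eT/\sqrt b$, this is at most $4^{-j}$. So the coefficients with $j<j_0$ sum to at least $\frac23$, and

$$
E\ge\pi_T(1-\eta\mu)\ge\tfrac23e^{-2\eta\mu j_0}\ge\tfrac23e^{-16T\sqrt{\eta L}/\kappa}.\qquad\square
$$

### B.2 Proof of Theorem 3

Suppose the rate $\rho$ is positive. We show that $\eta L\le1+\sqrt{8K}$. Lemma 5(b) and (9) then give $\kappa\rho\le32\sqrt{1+\eta L}=O(K^{1/4})$.

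We may assume $b=\eta L-1>2$. Take $F_k(w)=Lw^2/2$ and $w^0=1$. Let $q_j$ be the probability of age $j$, and let $P(z)=\sum_jq_jz^{j+1}$. Taking expectations in (1) gives

$$
\sum_{t\ge1}(\mathbb Ew^t-\mathbb Ew^{t-1})z^t=-\frac{(1+b)z}{1+bP(z)}.
$$

Suppose some $q_j>\frac34$. Then $bq_jz^{j+1}$ dominates the other terms of the denominator on the unit circle. By Rouché's theorem, the series has a pole inside the unit disc, which contradicts convergence. Hence all $q_j\le\frac34$, and

$$
\sum_{i<j}q_iq_j=\tfrac12\Big(1-\sum_jq_j^2\Big)\ge\tfrac18.
$$

Let $\upsilon_t$ be the expected conditional variance of $w^t$ given the earlier models, with $\upsilon_t=0$ for $t\le0$. Independence across clients gives

$$
\upsilon_{t+1}=\frac{b^2}K\sum_{i<j}q_iq_j\,\mathbb E(w^{t-i}-w^{t-j})^2\ge\frac{b^2}K\sum_{i<j}q_iq_j\,\upsilon_{t-i}.
$$

Since $w^1=-b\ne w^0$ and at least two ages have positive probability, the equality shows that some $\upsilon_t$ is positive. Let $t_0$ be the first such index. The sum $\Sigma=\sum_t\upsilon_t$ is finite, because $\upsilon_t\le\mathbb E(w^t)^2$ and $\rho>0$. Summing the inequality over $t\ge t_0$ gives

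$$
\Sigma-\upsilon_{t_0}\ge\frac{b^2}{8K}\,\Sigma.
$$

Therefore $b^2<8K$. □
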